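# A convex hull law for the differential game of lions and antelopes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the zero-sum game in which one mass (the antelopes) minimizes, and another (the lions) maximizes, the final overlap of their densities. The controls are locally Lipschitz velocity fields, subject only to a common speed limit and to a divergence bound for each mass. The region initially occupied by the lions is assumed to be thick enough in terms of these bounds. If it is a smooth convex body $K$ with small positive curvatures, on which both densities are positive and Lipschitz, we compute the value exactly for all large horizons. For continuous, compactly supported data the same formula holds asymptotically, with $K$ the convex hull of the region, provided that the region is convex or that the lions have the strictly larger divergence bound. For the lower value, the strict inequality cannot be relaxed. On the line, we show that an arbitrarily small exposed part of the herd makes all the antelopes in $K$ count in the long run, up to a constant factor.

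**2020 Mathematics Subject Classification.** Primary: 49N70; Secondary: 49N75; 35Q49; 52A20.

## 1 Introduction

In [2], continuing [1], Bagagiolo, Capuani and Marzufero introduce a differential game between two masses and characterize its values by an infinite dimensional Isaacs equation. Their last example opposes a herd of antelopes to a population of lions. The densities $m_t$ (antelopes, player $X$) and $n_t$ (lions, player $Y$) start from $m$ and $n$ and evolve in $\mathbb R^d$ by

$$
\partial_t m_t+\operatorname{div}(\alpha m_t)=0,\qquad \partial_t n_t+\operatorname{div}(\beta n_t)=0 .
$$

The antelopes choose $\alpha$ to minimize, and the lions choose $\beta$ to maximize,

$$
J_T(\alpha,\beta)=\int_{\mathbb R^d}m_T\,n_T\,dx .
$$

The example is solved in [2] for rigid translations of the line. When the masses may change shape, the authors regard a direct solution as almost out of reach.

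Here we ask which antelopes contribute to the value when the hunt is long. In particular, is an antelope protected by standing in an empty region between the lions? We take locally Lipschitz controls with

$$
|\alpha|,|\beta|\le1,\qquad |\operatorname{div}\alpha|\le M^X,\qquad |\operatorname{div}\beta|\le M^Y, \tag{1}
$$

where $M^X,M^Y>0$ are fixed. The general theory in [2] also bounds the $H^1$ norm of the fields and the gradient of their divergence. The piecewise affine field proposed there for the antelopes satisfies neither bound, and we do not impose them.

Let $U=\{n>0\}$, let $K$ be its closed convex hull, and let $N$ be the mass of the lions. We write $m(E)=\int_E m$ and $E[t]=E+t\mathbb B$, where $\mathbb B$ is the closed unit ball. We assume that $U$ is thick, in the sense that it is a union of balls of a fixed radius larger than $d/\min\{M^X,M^Y\}$. The answer is governed by the quantity

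$$
\frac{m(K)\,N}{|K[T]|}. \tag{2}
$$

Suppose first that the lions occupy a smooth convex body with small positive curvatures, on which both densities are positive and Lipschitz. Then (2) is the exact value for all large $T$, and there is an open-loop saddle point (Theorem 3.1).

For continuous, compactly supported data, both values are asymptotic to (2) if $U$ is convex or if $M^Y>M^X$ (Theorem 3.2). In the latter case $U$ may be disconnected or have holes, and these give no protection. If instead $M^Y\le M^X$, a herd lying entirely outside $U$ has lower value zero.

On the line this protection is fragile (Theorem 4.1). For the same class of data, as soon as $m(U)>0$, the values are asymptotically at least a fixed fraction of (2). The fraction depends only on the lions, however small $m(U)$ is.

There are three difficulties. First, a mass has to become uniform while its boundary already moves at full speed. Second, a Lipschitz flow cannot close a gap between two groups of lions, an obstruction pointed out for controllability in [6]. The lions must therefore shrink the gaps exponentially fast, while losing an arbitrarily small distance over the whole game. Third, more compressible antelopes can stay inside a shrinking gap, so Theorem 4.1 requires lions that react to the herd.

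For games on spaces of measures, the existence and characterization of the value are studied in [3, 9, 10]. There the costs are continuous for a Wasserstein distance, which the overlap is not. The convex hull goes back to Pshenichnyi [12]: finitely many pursuers catch an equally fast evader exactly when it starts in the interior of their convex hull. Uniform distributions on a reachable disc are classical in search games, see Danskin [5]. Those models have no constraint on compression. Our rearrangements use the method of Moser [11] and Dacorogna–Moser [4]. The strategy in Section 4 keeps part of the herd undecided between two outcomes, in the spirit of the bivalence argument of [8]. To our knowledge, the results above are the first evaluations of this game for deformable masses.

Section 2 contains the constructions for one mass. In Section 3 we prove the exact and the asymptotic formula, Section 4 treats the line, and Section 5 comments on the hypotheses.

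## 2 On the evolution of one mass: constructions and estimates

### 2.1 The admissible fields

For $M>0$, let $\mathcal C_M$ be the set of Borel fields $b:\mathbb R^d\times[0,T]\to\mathbb R^d$ which are Lipschitz in $x$ on bounded sets, uniformly in $t$, and satisfy $|b|\le1$ and $|\operatorname{div}b|\le M$ a.e. No Lipschitz constant is prescribed.

The flow $\Phi_t$ of $b$ is a locally bi-Lipschitz homeomorphism, with $|\Phi_t(x)-x|\le t$ and Jacobian in $[e^{-Mt},e^{Mt}]$. The solution $g_t$ of the continuity equation is the push-forward of the initial density $g$. It depends monotonically on $g$, and

$$
g_t(E[t])\ge g(E),\qquad \|g_t\|_\infty\le e^{Mt}\|g\|_\infty . \tag{3}
$$

If $F$ is an orientation preserving $C^2$ diffeomorphism and $F_*w=(DF\,w)\circ F^{-1}$, then

$$
(\operatorname{div}F_*w)\circ F=\operatorname{div}w+w\cdot\nabla\log\det DF. \tag{4}
$$

### 2.2 Spreading a mass over a growing convex body

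**Definition 1.** A set $D$ is *$\rho$-regular* if $D=L[\rho]$, where $L$ is a convex body with nonempty interior whose support function $h_L$ is smooth away from the origin.

Examples are the intervals longer than $2\rho$ and the smooth convex bodies whose principal curvatures lie in $]0,1/\rho[$.

Let $D$ be $\rho$-regular, with the origin in the interior of $L$. Take a smooth, convex, nondecreasing function $\chi$ which is constant near $0$ and equals the identity on $[\frac12\min_{|z|=1}h_L,\infty[$. For $s\ge0$ put

$$
G_s(z)=\nabla(\chi\circ h_L)(z)+(\rho+s)z .
$$

The matrix $DG_s$ is symmetric and $DG_s\ge(\rho+s)I$, so $G_s$ is a diffeomorphism of $\mathbb R^d$. It sends a unit vector $z$ to the point of $\partial D[s]$ with outer normal $z$. Hence $G_s(\mathbb B)=D[s]$. There is $\Lambda\ge1$ such that

$$
\|DG_s\|\le\Lambda+s,\qquad |\nabla\log\det DG_s|\le\Lambda\qquad\text{on }\mathbb B,\text{ for all }s\ge0 .
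$$

The probability densities $j_s=\det DG_s/|D[s]|$ on $\mathbb B$ are bounded in every $C^k$ and bounded away from zero, uniformly in $s$. If $d=1$ we take $G_s$ affine instead, so that $j_s=1/2$.

**Lemma 1.** *Let $s(t)\ge0$ be Lipschitz with $0\le\dot s\le1$. Let $Z_t$ be the flow of a field $w$ on $\mathbb B$ which is Lipschitz in $z$, uniformly in $t$, and vanishes on $\partial\mathbb B$. Then the curves $t\mapsto G_{s(t)}(Z_t(z))$ are trajectories of a Lipschitz field $b$ on $\mathbb R^d$. Outside $D[s]$ it satisfies $|b|\le1$ and $|\operatorname{div}b|\le d/\rho$. At the point $G_s(z)$, $z\in\mathbb B$, it satisfies*

$$
|b|\le\dot s|z|+(\Lambda+s)|w|,\qquad |\operatorname{div}b|\le\frac d{\rho+s}+|\operatorname{div}w|+\Lambda|w| . \tag{5}
$$

*Proof.* Set $b=\dot s\,G_s^{-1}+(G_s)_*w$ on $D[s]$, and $b=\dot s\,\nabla\operatorname{dist}(\cdot,L)$ outside. On $\partial D[s]$ both expressions equal $\dot s$ times the outer normal. Outside $D$, the Hessian of $\operatorname{dist}(\cdot,L)$ lies between $0$ and $I/\rho$. Inside $D[s]$, (5) follows from (4). ∎

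We use the following result [4, Theorem 2]. If $k\ge0$ and $f\in C^{k,1/2}(\mathbb B)$ has zero mean, there is a field $v$ with $\operatorname{div}v=f$, $v=0$ on $\partial\mathbb B$, and $\|v\|_{C^{k+1,1/2}}\le C(k,d)\|f\|_{C^{k,1/2}}$.

**Lemma 2.** *Let $f$ be a positive Lipschitz probability density on $\mathbb B$. There is $C_*\ge1$ with the following property. For every $s\ge0$ there is a field $u(z,\theta)$, $\theta\in[0,1]$, which is $C_*$-Lipschitz in $z$ and vanishes on $\partial\mathbb B$, and whose flow $\Theta_\theta$ carries $f$ to $j_s$ at $\theta=1$. If $f$ is smooth, we may also require that $\Theta_\theta$ be bounded in $C^2$, with $\|D\Theta_\theta\|\le C_*$ and $|\nabla\log\det D\Theta_\theta|\le C_*$.*

*Proof.* Solve $\operatorname{div}v=f-j_s$ as above, with $k=0$, or with $k=1$ if $f$ is smooth. Put $f_\theta=(1-\theta)f+\theta j_s$ and $u=v/f_\theta$. Then $\partial_\theta f_\theta+\operatorname{div}(uf_\theta)=0$. The bounds are uniform in $s$ because those on $j_s$ are. ∎

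**Proposition 1.** *Let $D$ be $\rho$-regular with $\rho>d/M$, and let $g$ be positive and Lipschitz on $D$. There is $T_0$ such that, for every $T\ge T_0$, the flow of some $b\in\mathcal C_M$ maps $D$ onto $D[t]$ for all $t\le T$, and*

$$
g_T=\frac{g(D)}{|D[T]|}\quad\text{on }D[T].
$$

*If $d=1$, one field serves for all $T\ge T_0$.*

*Proof.* Apply Lemma 2 to $f=(g\circ G_0)\det DG_0/g(D)$, with target $j_T$. In Lemma 1 take $s(t)=t$ and

$$
w(z,t)=\dot\theta(t)\,u(z,\theta(t)),\qquad \theta(t)=\min\{1,\kappa\log(1+t/\Lambda)\}.
$$

We have $\dot\theta\le\kappa/(\Lambda+t)$ and $|u|\le C_*(1-|z|)$. So, on $D[t]$,

$$
|b|\le|z|+\kappa C_*(1-|z|),\qquad |\operatorname{div}b|\le d/\rho+(d+1)\kappa C_* .
$$

Hence $b\in\mathcal C_M$ for a small $\kappa>0$ independent of $T$. Choose $T_0$ with $\theta(T_0)=1$. For $T\ge T_0$, the density $g_T$ is the image of $g(D)j_T$ under $G_T$, which is the stated constant. If $d=1$, the target $j_T$ does not depend on $T$. ∎

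## 3 The differential game over a long horizon

The antelopes use $\alpha\in\mathcal C_{M^X}$ and the lions use $\beta\in\mathcal C_{M^Y}$. As in [2, 7], the lower and upper values are

$$
\underline V_T=\inf_\gamma\sup_\beta J_T(\gamma[\beta],\beta),\qquad \overline V_T=\sup_\delta\inf_\alpha J_T(\alpha,\delta[\alpha]).
$$

Here $\gamma$ and $\delta$ are non-anticipating: controls which agree a.e. up to a given time receive replies which agree a.e. up to that time. A statement about $V_T$ is meant for both values.

A strategy is *sampled* if, for some partition $0=\tau_0<\dots<\tau_l=T$, its reply on $[\tau_i,\tau_{i+1}[$ depends only on the opponent's control before $\tau_i$. A fixed control is a sampled strategy.

**Remark 1.** Suppose that a sampled strategy $\delta$ ensures $J_T\ge v$ against every $\alpha$. Then both values are at least $v$. This is clear for $\overline V_T$. For $\underline V_T$, given $\gamma$, induction over the partition produces a pair with $\alpha=\gamma[\beta]$ and $\beta=\delta[\alpha]$. In the same way, a sampled strategy of the antelopes bounds both values from above.

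### 3.1 The exact value for a convex pride

**Theorem 3.1.** *Let $K$ be $\rho$-regular with $\rho>d/\min\{M^X,M^Y\}$. Let $m,n\ge0$ be bounded and integrable, both positive and Lipschitz on $K$, with $n=0$ outside $K$. There is $T_0$ such that, for every $T\ge T_0$, the game has an open-loop saddle point and*

$$
\underline V_T=\overline V_T=\frac{m(K)\,N}{|K[T]|}.
$$

*Proof.* Let $\alpha^*$ and $\beta^*$ be given by Proposition 1 for $m$ and $n$ on $K$. Every control leaves all the lions in $K[T]$, so $J_T(\alpha^*,\beta)=m(K)N/|K[T]|$ for every $\beta$. By (3), for every $\alpha$,

$$
J_T(\alpha,\beta^*)=\frac{N\,m_T(K[T])}{|K[T]|}\ge\frac{m(K)N}{|K[T]|}.
$$

Remark 1 concludes the proof. ∎

For the one-dimensional situation described in [2], with the lions inside the herd, the formula reads $V_T=m(K)N/(|K|+2T)$.

### 3.2 The convex hull law

From now on we assume:

**(H)** The densities $m,n\ge0$ are continuous with compact support, and $U=\{n>0\}$ is a nonempty union of open balls of a fixed radius $\rho_0>d/\min\{M^X,M^Y\}$.

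Fix $\rho$ with $d/\min\{M^X,M^Y\}<\rho<\rho_0$. If $K^0$ is the closed convex hull of the centres of these balls, then $K=(K^0[\rho_0-\rho])[\rho]$. Convex bodies with smooth support function are dense for the Hausdorff distance [13, Section 3.4]. Approximating $K^0[\rho_0-\rho]$ and dilating slightly, we see that $K$ is a limit of $\rho$-regular bodies containing $K$. It is also a limit of $\rho$-regular bodies contained in $\operatorname{int}K$.

**Theorem 3.2.** *Assume (H).*

*(i) One always has $\limsup_{T\to\infty}|K[T]|\,V_T\le m(K)N$.*

*(ii) If $U$ is convex, or if $M^Y>M^X$, then*

$$
\lim_{T\to\infty}|K[T]|\,V_T=m(K)\,N. \tag{6}
$$

*(iii) If $M^Y\le M^X$ and $m(U)=0$, then $\underline V_T=0$ for every $T$.*

*In particular, when $\overline U$ is not convex, the lower value satisfies (6) for every herd $m$ if and only if $M^Y>M^X$.*

The main step is the next lemma, which concerns the lions alone.

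**Lemma 3.** *Let $Q\subset\operatorname{int}K$ be compact, $0<\lambda<M^Y$ and $0<\varepsilon<N/2$. There is $C$ such that, for every large $T$, one can find $\beta\in\mathcal C_{M^Y}$ and a set $E$ with*

$$
|E|\le CT^de^{-\lambda T},\qquad n_T\ge\frac{N-2\varepsilon}{|K[T]|}\quad\text{a.e. on }Q[T]\setminus E .
$$

*Proof.* The lions first advance inside Voronoi cells, up to a large time $t_0$. Afterwards they squeeze the gaps along the walls while they spread. In Steps 1–3, the constants $C_1,C_2,\dots$ do not depend on $t_0$ or $T$.

*Step 1: the cells.* Choose a $\rho$-regular $D\subset\operatorname{int}K$ and $\delta_0>0$ such that $Q[\delta_0]\subset D$ and $n(D)>N-\varepsilon$.

The set $U$ is a union of open balls of radius $\rho$ with closure in $U$, and $\operatorname{conv}U=\operatorname{int}K$. So we can choose $k\ge2$ such balls $B(x_i,\rho)$ whose union carries more than $N-\varepsilon$ of the lions and has $D$ in its convex hull. These properties survive a small displacement of the centres. We may thus assume that the $x_i$ are distinct, and that each is either a vertex or an interior point of $\Pi=\operatorname{conv}\{x_1,\dots,x_k\}$.

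Let $W_i$ be the Voronoi cell of $x_i$. It is bounded if $x_i$ is an interior point. If $x_i$ is a vertex, it contains a translate of the normal cone of $\Pi$ at $x_i$, which has nonempty interior.

On the unit sphere $h_D<h_\Pi+\rho$. Moreover $\min_i|r\omega-x_i|=r-h_\Pi(\omega)+O(1/r)$ as $r\to\infty$, uniformly in $|\omega|=1$. Since $r\omega\in D[t]$ implies $r\le h_D(\omega)+t$, we get

$$
D[t]\subset\bigcup_iB(x_i,\rho+t)\qquad\text{for large }t. \tag{7}
$$

*Step 2: the motion on $[0,t_0]$.* Write the points of $W_i$ as $x_i+r\omega$, with $|\omega|=1$ and $0\le r\le R(\omega)\le\infty$. The function $1/R$ is Lipschitz. Define $q(t,\omega)$ and $\beta$ by

$$
\dot q=\min\Big\{1,\frac{R-q}\rho\Big\},\quad q(0,\omega)=\min\{\rho,R\},\qquad
\beta=\min\Big\{\frac{r\dot q}q,\,1,\,\frac{R-r}\rho\Big\}\,\omega .
$$

For bounded $r$ and $t$, these formulas involve only a truncation of $R$, which is Lipschitz. Since $\beta=0$ on $\partial W_i$, they define a locally Lipschitz field on $\mathbb R^d$.

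If $R\le\rho$, the field vanishes on the ray. Otherwise $q\ge\rho$. For $r<q$ the first term of the minimum is active, and $\operatorname{div}\beta=d\dot q/q\in[0,d/\rho]$. For $r>q$ one of the other two is active, and $\operatorname{div}\beta\in[-1/\rho,(d-1)/\rho]$. Thus $\beta$ is admissible.

Let $O_i(t)=\{x_i+r\omega:r<q(t,\omega)\}$. The flow maps $O_i(0)$ onto $O_i(t)$, multiplying $r$ by $q(t,\omega)/q(0,\omega)$, and its Jacobian is the $d$-th power of this ratio. So, for each $t$, the density $n_t$ is continuous and bounded away from zero on $O_i(t)\setminus\{x_i\}$. We need two further facts.

**(a)** *For large $t$, every point of $(D[t]\cap W_i)\setminus O_i(t)$ is within $C_1/t$ of $\partial W_i$.*

By (7), such a point has $q(t,\omega)\le r<\rho+t$. So the front on its ray has not kept unit speed, and the equation for $q$ gives $R<\infty$ and

$$
R-r\le\rho\min\{1,e^{-(t-R)/\rho}\}.
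$$

The ray leaves $W_i$ through a bisecting hyperplane at distance $h\le\min\{R,\operatorname{diam}\Pi\}$ from $x_i$. The point is at distance $h(R-r)/R$ from this hyperplane. This is at most $2\rho\operatorname{diam}\Pi/t$ if $R\ge t/2$, and at most $\rho e^{-t/(2\rho)}$ otherwise.

**(b)** *A set of lions of mass larger than $N-2\varepsilon$ stays in $D[t]$, at a distance from $\partial D[t]\cup\bigcup_i\partial W_i$ which is bounded below independently of $t$.*

Up to a null set, $\bigcup_iO_i(0)=\bigcup_iB(x_i,\rho)$. So there is a compact $F\subset\operatorname{int}D\cap\bigcup_iO_i(0)$ with $n(F)>N-2\varepsilon$. For some $a>0$ we have $F[a]\subset D$, and $r\le(1-a)q(0,\omega)$ on $F$. The image of $F\cap W_i$ at time $t$ then lies both in $F[t]$ and in $x_i+(1-a)(W_i-x_i)$. This proves (b).

*Step 3: squeezing the gaps.* The convex sets $P_i=D[t_0]\cap W_i$ tile $D[t_0]$. By Step 1, for large $t_0$ each $P_i$ contains a ball $B(o_i,a_i)$ with $a_i\ge1/C_2$ and $\operatorname{diam}P_i\le C_2a_i$. Put

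$$
\pi_i(y)=\min\{a\ge0:y\in o_i+a(P_i-o_i)\},\qquad \eta_i(\tau)=\frac{2C_1}{t_0a_i}\,e^{-\lambda\tau}.
$$

We call $\{\pi_i\le1-\eta_i(\tau)\}$ the *core* of $P_i$ at time $\tau\ge0$, and the rest of $P_i$ its *collar*.

At $\tau=0$ the core is at distance at least $2C_1/t_0$ from $\partial P_i$, so by (a) it lies in $O_i(t_0)$. The collar is within $2C_1C_2/t_0$ of $\partial P_i$. So by (b), for large $t_0$, the cores have $n_{t_0}$-mass larger than $N-2\varepsilon$.

On $P_i$ define

$$
\sigma(y,\tau)=\lambda\min\Big\{\frac{\eta_i(\tau)}{1-\eta_i(\tau)},\frac{1-\pi_i(y)}{\pi_i(y)}\Big\}(y-o_i).
$$

This field is Lipschitz on $D[t_0]$ and vanishes on every $\partial P_i$. Its flow maps the initial core homothetically onto the core at time $\tau$. Its divergence is $d\lambda\eta_i/(1-\eta_i)$ in the core and $-\lambda+(d-1)\lambda(1-\pi_i)/\pi_i$ in the collar. For large $t_0$ we thus have $|\operatorname{div}\sigma|\le\lambda$ and $|\sigma|\le C_3t_0^{-1}e^{-\lambda\tau}$.

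Let $\hat\sigma=(G_{t_0}^{-1})_*\sigma$, and let $S_\tau$ be its flow on $\mathbb B$. By (4),

$$
|\hat\sigma|\le C_3t_0^{-2}e^{-\lambda\tau},\qquad |\operatorname{div}\hat\sigma|\le\lambda+\Lambda C_3t_0^{-2}. \tag{8}
$$

For $t\ge t_0$ put $\zeta(t)=C_3t_0^{-2}(\Lambda+t)e^{-\lambda(t-t_0)/2}$. Both its supremum and its integral are $O(1/t_0)$. We now fix $t_0$ so large that, in addition,

$$
\zeta\le\frac12,\qquad\int_{t_0}^\infty\zeta\,dt\le\delta_0,\qquad \frac d{t_0}+\lambda+3\Lambda C_3t_0^{-2}<M^Y. \tag{9}
$$

*Step 4: a fixed minorant.* Let $p_\tau$ be the image under $S_\tau\circ G_{t_0}^{-1}$ of the restriction of $n_{t_0}$ to the initial cores. Let $\hat E_\tau\subset\mathbb B$ be the preimage under $G_{t_0}$ of the collars at time $\tau$. Then $|\hat E_\tau|=O(e^{-\lambda\tau})$, and $p_\tau$ is bounded away from zero off $\hat E_\tau$, uniformly in $\tau$.

The homotheties converge as $\tau\to\infty$. Hence $p_\tau$ converges, locally uniformly on an open set $\Omega\subset\mathbb B$ of full measure, to a positive continuous function $p_\infty$ with $\int p_\infty>N-2\varepsilon$. Take a nonnegative function in $C_c^\infty(\Omega)$, strictly below $p_\infty$ and with integral larger than $N-2\varepsilon$, and add a small positive constant. We obtain a smooth positive $g$ on $\mathbb B$ such that

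$$
\int_{\mathbb B}g>N-2\varepsilon,\qquad p_\tau\ge g\ \text{ a.e. on }\mathbb B\setminus\hat E_\tau\ \text{ for all large }\tau. \tag{10}
$$

*Step 5: the motion on $[t_0,T]$.* Write $\tau=t-t_0$, and let $s(t_0)=t_0$, $\dot s=1-\zeta$. Apply Lemma 2 to $g/\int g$, with target $j_{s(T)}$. The constant $C_*$ does not depend on $T$.

Choose $\tau_*$ with $C_*e^{-\lambda\tau_*/2}\le1$. Let $\theta=0$ for $\tau\le\tau_*$. After that, let $\dot\theta=\kappa/(\Lambda+t)$ until $\theta$ reaches $1$, where it stays.

We apply Lemma 1 to $Z_t=\Theta_{\theta(t)}\circ S_\tau$ and take the resulting field as $\beta$. The flow $Z_t$ is generated by $w=\dot\theta u+w'$, where $w'=(\Theta_\theta)_*\hat\sigma$. By (4), (8) and the choice of $\tau_*$,

$$
(\Lambda+t)|w'|\le\zeta,\qquad |\operatorname{div}w'|+\Lambda|w'|\le\lambda+3\Lambda C_3t_0^{-2}.
$$

Since $t_0\le s\le t$, (5) gives, on $D[s]$,

$$
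|\beta|\le1-(1-\zeta-\kappa C_*)(1-|z|),\qquad
|\operatorname{div}\beta|\le\frac d{t_0}+\lambda+3\Lambda C_3t_0^{-2}+(d+1)\kappa C_* .
$$

By (9), $\beta$ is admissible for a small $\kappa>0$ independent of $T$.

For large $T$ we have $\theta(T)=1$. Put $E=G_{s(T)}(\Theta_1(\hat E_{T-t_0}))$, so that $|E|\le CT^de^{-\lambda T}$. By (10), $n_T\ge(N-2\varepsilon)/|D[s(T)]|$ a.e. on $D[s(T)]\setminus E$. Finally $T-\delta_0\le s(T)\le T$, and therefore $Q[T]\subset D[s(T)]\subset K[T]$. ∎

*Proof (of Theorem 3.2).* We use Remark 1, and the fact that $|D[T]|/|K[T]|\to1$ for every convex body $D$.

(i) Given $\varepsilon>0$, take a $\rho$-regular $D\supset K$ and a positive Lipschitz $g\ge m$ on $D$ with $g(D)\le m(K)+\varepsilon$. With the field of Proposition 1, the antelopes obtain $m_T\le g(D)/|D[T]|$ on $D[T]$. This set contains all the lions, so $J_T\le(m(K)+\varepsilon)N/|D[T]|$ for every $\beta$.

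(ii) If $U$ is convex, then $U=\operatorname{int}K$. Take a $\rho$-regular $D\subset U$ and a positive Lipschitz $g\le n$ on $D$. By Proposition 1 and (3), the lions ensure $J_T\ge m(D)g(D)/|D[T]|$. The numerator can be made arbitrarily close to $m(K)N$.

If $M^Y>M^X$, apply Lemma 3 with $M^X<\lambda<M^Y$. By (3), for every $\alpha$,

$$
|K[T]|\,J_T(\alpha,\beta)\ge(N-2\varepsilon)\Big(m(Q)-C\|m\|_\infty T^de^{(M^X-\lambda)T}\Big).
$$

Let $T\to\infty$, and then let $\varepsilon\to0$ and $Q$ exhaust $\operatorname{int}K$.

(iii) The strategy $\gamma[\beta]=\beta$ is admissible. It moves both masses by the same homeomorphism, so $J_T=0$.

For the last assertion, if $\overline U$ is not convex then the open set $\operatorname{int}K\setminus\overline U$ is nonempty. It therefore supports a herd with $m(U)=0<m(K)$. ∎

## 4 The one-dimensional case with several prides

Let $d=1$. Under (H), the set $U$ has finitely many components, which we call prides.

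**Theorem 4.1.** *Assume (H), with $d=1$ and prides of masses $N_1,\dots,N_l$, $l\ge2$.*

*(i) If $m(U)=0$ and $M^Y\le M^X$, then both values are zero for every $T$.*

*(ii) If $m(U)>0$, then, whichever of $M^X,M^Y$ is larger,*

$$
\tfrac14\,m(K)\min_iN_i\le\liminf_{T\to\infty}2T\,V_T\le\limsup_{T\to\infty}2T\,V_T\le m(K)N .
$$

For instance, let $M^Y\le M^X$, let $m^0\ne0$ be supported between two prides, and let $m^1(U)>0$. For the herd $m^0+\varepsilon m^1$, the lower limit above is zero at $\varepsilon=0$. It is bounded away from zero, uniformly, for $\varepsilon>0$.

The theorem reduces to a statement about two prides.

**Lemma 4.** *Let $U_1,U_2$ be two distinct prides, of masses $N_1,N_2$, with $m(U_1)>0$. Then*

$$
\liminf_{T\to\infty}2T\,V_T\ge m\big(\operatorname{conv}(U_1\cup U_2)\big)\,\frac{N_1N_2}{N_1+N_2}.
$$

*Proof.* We may assume that $U_1$ is to the left of $U_2$. Take compact intervals $[p_i,q_i]\subset U_i$ which almost exhaust $U_i$, and a small $a>0$. We choose them so that $I_1=[p_1,q_1-a]$ and $I_2=[p_2,q_2]$ are longer than $2\rho$, and $\eta:=m(I_1)>0$.

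Replace $n$ by a smaller density, positive and Lipschitz on the two intervals $[p_i,q_i]$ and zero elsewhere. This can only decrease $J_T$. Let $\nu_i$ be its mass on $I_i$, which can be taken close to $N_i$, and put

$$
v=m([p_1,q_2])\,\frac{\nu_1\nu_2}{\nu_1+\nu_2}.
$$

By Remark 1, it suffices to find, for large $T$, a sampled strategy ensuring $J_T\ge v/(2T+C)$. Here $C=q_2-p_1$.

*Step 1: two modes of motion.* The lions will occupy $[p_1-t,y_1(t)]$ and $[y_2(t),q_2+t]$. The gap between them has width

$$
y_2-y_1=w(t)=w_0e^{-\lambda t},\qquad w_0=p_2-q_1,\quad\lambda=\min\{M^Y,2/w_0\}.
$$

In *mode R* we set $\dot y_1=1$, and in *mode L* we set $\dot y_2=-1$. In both modes $|\dot y_1|,|\dot y_2|\le1$.

The field $\beta$ is affine on the gap, equals $\dot y_1$ on $[y_1-a,y_1]$, and equals $-1$ and $1$ on the left and right outer half-lines. On $[p_1-t,y_1-a]$ we put

$$
\beta(x,t)=\dot s\,b(x+t-s,s)-(1-\dot s),\qquad s(t)=\tfrac12\big(t+y_1(t)-q_1\big),
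$$

where $b$ is the field of Proposition 1 for $I_1$. The second interval is treated symmetrically. Since $0\le\dot s\le1$, and the pieces agree at the endpoints, $\beta$ is admissible for every sequence of modes.

By Proposition 1 and the Jacobian bound, there is $c_0>0$, independent of $T$ and of the modes, such that

$$
n_T\ge\min\{c_0,\nu_i/\ell_i\}\ \text{ on the $i$-th occupied interval},\qquad n_T\ge c_0\ \text{ on }[y_1-a,y_1]. \tag{11}
$$

Here $\ell_i\le2T+C$ is the final length of the $i$-th interval.

*Step 2: a marked antelope.* Fix $\vartheta\in\,]0,1[$ with $\eta\nu_1>2\vartheta v$, and then an integer $k$ with $3M^X/k<\lambda\vartheta$. The lions observe the antelopes at time $0$ and at the times

$$
t_j=\vartheta T+j\Delta,\qquad\Delta=(1-\vartheta)T/k,\qquad j=0,\dots,k.
$$

Let $z(t)$ be the trajectory of $\alpha$ from a point $z_0$ such that $\nu_1m([p_1,z_0])=\nu_2m([z_0,q_2])=v$.

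The following rule overrides all the others. If $z<y_1$ at an observation time, the lions use mode R until the end. Then $z(T)<y_1(T)$, so antelopes of mass $v/\nu_1$ finish in the first interval, and (11) gives $J_T\ge v/(2T+C)$ for large $T$. If $z>y_2$ at an observation time, mode L gives the same bound. We may therefore assume that

$$
y_1\le z\le y_2\quad\text{at all observation times}. \tag{12}
$$

The lions use mode R on $[0,t_0]$. Put $r=e^{-M^X\Delta}$ and $\bar w=w(t_0)$. As $T\to\infty$ we have $r\to0$ and, by the choice of $k$, $\bar w=o(r^3)$.

For an antelope $x(t)$ starting in $I_1$, let $\xi_j=z(t_j)-x(t_j)$. In mode R the difference $y_1-x$ cannot decrease, and in mode L the difference $y_2-x$ cannot increase. Together with (12) and $|\partial_x\alpha|\le M^X$, this gives $\xi_0\ge a$ and

$$
r\xi_j\le\xi_{j+1}\le\xi_j/r,\qquad
\xi_{j+1}\ge\xi_j-\bar w\ \text{ in mode R},\qquad
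\xi_{j+1}\le\xi_j+\bar w\ \text{ in mode L}. \tag{13}
$$

We take $T$ so large that $r^2<a$.

*Step 3: confinement.* From $t_0$ on, the lions use mode L. For $j\ge1$, let $S_j\subset I_1$ be the set of antelopes for which $j$ is the first index with $\xi_j\le r^2$. By (13), $r^3\le\xi_j\le r^2$ on $S_j$. The lions pass to Step 4 at the first $t_j$ with $m(S_j)\ge\eta/(2k)$.

If this never happens, antelopes of mass at least $\eta/2$ have $\xi_k>r^2>\bar w$. They finish in the first interval, whose length is now at most $2\vartheta T+C$. For large $T$, (11) gives

$$
J_T\ge\frac{\eta\nu_1}{2(2\vartheta T+C)}\ge\frac v{2T}.
$$

*Step 4: keeping a group at the edge of the gap.* Put $\Sigma_j=S_j$. At each $t_i$ with $j\le i<k$, the lions act as follows.

- If at least half of the mass of $\Sigma_i$ has $\xi_i\le r^2$, they use mode R on $[t_i,t_{i+1}[$, and $\Sigma_{i+1}$ is that part of $\Sigma_i$.
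- Otherwise they use mode L, and $\Sigma_{i+1}$ is the part of $\Sigma_i$ with $\xi_i>r^2$.

By (13), on $\Sigma_{i+1}$ we have $\xi_i-\bar w\le\xi_{i+1}\le r$ in the first case, and $r^3\le\xi_{i+1}\le\xi_i+\bar w$ in the second. By induction,

$$
r^3-k\bar w\le\xi_k\le r+k\bar w\ \text{ on }\Sigma_k,\qquad m(\Sigma_k)\ge\frac{2^{-k}\eta}{2k}.
$$

For large $T$ this gives $\bar w<\xi_k<a$. By (12), the antelopes of $\Sigma_k$ finish in $[y_1-a,y_1]$. Hence $J_T\ge c_02^{-k}\eta/(2k)$. This bound does not depend on $T$, so it exceeds $v/(2T)$ for large $T$.

Every choice of mode depends only on the flow of $\alpha$ up to the current observation time. The strategy is therefore sampled. ∎

*Proof (of Theorem 4.1).* (i) Let the antelopes rest on $[0,h]$ and then play $\alpha(\cdot,t)=\beta(\cdot,t-h)$. This is a sampled strategy. If $\Phi$ is the flow of $\beta$, then $m_T$ vanishes on $\Phi_{T-h}(U)$, and $|\Phi_T(U)\setminus\Phi_{T-h}(U)|\le2lh$. So $J_T\le2lh\|m\|_\infty\|n\|_\infty e^{2M^YT}$, and we let $h\to0$.

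(ii) The upper bound is Theorem 3.2 (i). For the lower bound, take a pride which contains antelopes. Pair it with each of the two extreme prides that differs from it. The convex hulls of these one or two pairs cover $\operatorname{int}K$, so one of them has $m$-mass at least $m(K)/2$. We conclude by Lemma 4, since $N_iN_j/(N_i+N_j)\ge\frac12\min\{N_i,N_j\}$. ∎

## 5 Some comments on the hypotheses and the remaining cases

Formula (6) fails without a thickness condition. Let $d=1$ and $U=\,]p,q[$, with $M^X|U|<2<M^Y|U|$, and let $m$ be positive at $p$ and $q$. The antelopes starting at $p-\varepsilon$ and $q+\varepsilon$ separate at a speed of at most $\min\{2,M^X\cdot\text{distance}\}$. So, for small $\varepsilon$, there is $\kappa>0$ such that their final distance is at most $|U|+2T-2\kappa$ for all large $T$.

Let $D=[p+\varepsilon',q-\varepsilon']$ with $\varepsilon'\le\kappa$. Then, besides the antelopes of $D$, all those of $[p-\varepsilon,p]$ or all those of $[q,q+\varepsilon]$ finish in $D[T]$. Applying Proposition 1 to the lions and letting $\varepsilon'\to0$, we obtain $\liminf 2TV_T>m(K)N$.

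One regime is not determined here. When $U$ is not convex, $M^Y\le M^X$ and $m(U)>0$, we have the upper bound of Theorem 3.2 and, on the line, the order of magnitude given by Theorem 4.1, but not the limit. We also leave open whether (6) persists when the further bounds of [2], on the $H^1$ norm and on the gradient of the divergence, are added to (1).

## References

[1] F. Bagagiolo, R. Capuani, L. Marzufero, *A single player and a mass of agents: a pursuit evasion-like game*, arXiv:2302.05742.

[2] F. Bagagiolo, R. Capuani, L. Marzufero, *A zero-sum differential game for two opponent masses*, arXiv:2408.03860.

[3] A. Cosso, H. Pham, *Zero-sum stochastic differential games of generalized McKean–Vlasov type*, J. Math. Pures Appl. 129 (2019).

[4] B. Dacorogna, J. Moser, *On a partial differential equation involving the Jacobian determinant*, Ann. Inst. H. Poincaré Anal. Non Linéaire 7 (1990).

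[5] J. M. Danskin, *A helicopter versus submarine search game*, Oper. Res. 16 (1968).

[6] M. Duprez, M. Morancey, F. Rossi, *Approximate and exact controllability of the continuity equation with a localized vector field*, SIAM J. Control Optim. 57 (2019); arXiv:1710.09287.

[7] R. J. Elliott, N. J. Kalton, *The existence of value in differential games*, Mem. Amer. Math. Soc. 126 (1972).

[8] M. J. Fischer, N. A. Lynch, M. S. Paterson, *Impossibility of distributed consensus with one faulty process*, J. ACM 32 (1985).

[9] A. Marigonda, M. Quincampoix, *Mayer control problem with probabilistic uncertainty on initial positions*, J. Differential Equations 264 (2018).

[10] J. Moon, T. Başar, *Zero-sum differential games on the Wasserstein space*, arXiv:1912.06084.

[11] J. Moser, *On the volume elements on a manifold*, Trans. Amer. Math. Soc. 120 (1965).

[12] B. N. Pshenichnyi, *Simple pursuit by several objects*, Cybernetics 12 (1976).

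[13] R. Schneider, *Convex Bodies: The Brunn–Minkowski Theory*, 2nd ed., Cambridge University Press, 2014.
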